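# Weak-Tilt Separation from One Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularized control, the Gibbs law on trajectories promises more than any controller can deliver. Its action probabilities are nevertheless almost optimal when costs are small. Anonymous (2027) proved that, at cost scale $\lambda$, the optimism is $O(\lambda^2)$ and the loss from using those probabilities is $O(\lambda^4)$, with explicit coefficients and an $O(\lambda^6)$ degenerate case. We give a short, self-contained proof of the whole theorem. A known telescoping identity exhibits the Gibbs law as the optimal controlled law reweighted by the exponential of a centered martingale. One Taylor expansion of that exponential yields the coefficients at all times and states. Squaring the resulting policy ratio gives both the fourth-order term and the sixth-order bound. The theorem is not new; the contribution is the proof.

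## 1 Introduction

Reweighting trajectories by their exponentiated cost favors good luck as well as good decisions (Levine, 2018). The main theorem of Anonymous (2027, Theorem 6) measures what this confusion costs in a finite-horizon Markov decision process (MDP). Its proof compares two nonlinear Bellman recursions, solves a third control problem for their difference, and carries a second-order expansion backward through that problem. *Can the two policies be compared directly, over the whole horizon at once?*

A single decision suggests how. At unit temperature and with a uniform prior, offer a sure cost $\lambda/2$ or a fair gamble between $0$ and $\lambda$. The optimal controller is indifferent. The Gibbs law multiplies the odds of the gamble by $\mathbb E e^{-N}=\cosh(\lambda/2)$, where $N=\pm\lambda/2$ is the deviation of its cost from the mean. Because $N$ is centered, the odds move only at second order. The loss is quadratic in that movement and equals $\lambda^4/512$ to leading order.

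**Contribution.** We show that this calculation works in every finite MDP once $N$ is replaced by the sum of the transition innovations of the soft value. The essential choice is to compare the Gibbs law with the *optimal* law instead of the reference law. The proof consists of one exact lemma and a three-step expansion, both given in Appendix A. It assumes no result of Anonymous (2027).

## 2 Two Optima and an Extracted Policy

We keep the setting of Anonymous (2027). The horizon $T$, the state space and the nonempty action sets are finite. Fix an initial law $\mu_0$, transition kernels $P_t$, a reference policy $\pi_{0,t}(a\mid z)>0$, real costs $c_t,h$, and a temperature $\varepsilon>0$. States and actions are denoted $Z_t,A_t$. Put

$$P_tf(z,a)=\sum_{z'}P_t(z'\mid z,a)f(z'),\qquad \ell_t=\sum_{k=t}^{T-1}c_k(Z_k,A_k)+h(Z_T).$$

A path law is *physical* if it is generated by $\mu_0$, $P$ and a policy, which may depend on the history. Let $p_0$ be the physical law of $\pi_0$. At cost scale $\lambda\in\mathbb R$, the objective is

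$$\mathcal F(q)=\lambda\,\mathbb E_q\ell_0+\varepsilon\,\mathrm{KL}(q\|p_0).\tag{1}$$

The *controlled optimum* $q^C$ minimizes $\mathcal F$ over physical laws. The *free optimum* $q^F$ minimizes it over all $q\ll p_0$ with initial law $\mu_0$. The *executed law* $q^E$ is the physical law that uses the action conditionals of $q^F$. The two gaps are

$$g_{\rm relax}=\mathcal F(q^C)-\mathcal F(q^F),\qquad g_{\rm exec}=\mathcal F(q^E)-\mathcal F(q^C).$$

Let $d^0_t$ and $d^E_t$ be the laws of $Z_t$ under $p_0$ and $q^E$. We write $\mathbb E^0_{t,z}$ for expectation when the process starts at time $t$ in state $z$ and follows $\pi_0$ and $P$. In $\mathbb E^0_{t,z,a}$ the first action is fixed to be $a$. These make sense even if $z$ is unreachable from $\mu_0$. Dependence on $\lambda$ is suppressed.

**Standard policy formulas.** The policy of $q^C$ is given by the soft Bellman recursion, with $V_T=\lambda h$:

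$$V_t(z)=-\varepsilon\log\sum_a\pi_{0,t}(a\mid z)\,e^{-(\lambda c_t+P_tV_{t+1})(z,a)/\varepsilon},\qquad \pi^C_t=\pi_{0,t}\,e^{(V_t-\lambda c_t-P_tV_{t+1})/\varepsilon}.\tag{2}$$

The policy of $q^F$ is the Gibbs conditional

$$\pi^F_t(a\mid z)=\frac{\mathbb E^0_{t,z}\big[\mathbf 1\{A_t=a\}\,e^{-\lambda\ell_t/\varepsilon}\big]}{\mathbb E^0_{t,z}\,e^{-\lambda\ell_t/\varepsilon}}.\tag{3}$$

We take (2) and (3) as definitions at every state, and verify in Appendix A.1 that they describe the two optima. They agree with the policies of Anonymous (2027) at unreachable states too: conditioning on the first action and transition in (3) gives the free recursion of that paper. Expectations $\mathbb E^C$ are defined like $\mathbb E^0$, with $\pi^C$ in place of $\pi_0$.

## 3 The Gibbs Law Is a Martingale Tilt of the Optimum

Add up the amounts by which the soft value of each next state exceeds its forecast:

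$$N_t=\frac1\varepsilon\sum_{k=t}^{T-1}\big[V_{k+1}(Z_{k+1})-P_kV_{k+1}(Z_k,A_k)\big].\tag{4}$$

Whenever transitions follow $P$, the $k$th summand has mean zero given the history through $A_k$. Hence $N_t$ is centered for every policy, starting state and first action.

**Lemma 1 (Exact comparison).** *For every $\lambda$, the law $q^F$ is $q^Ce^{-N_0}$, normalized separately for each initial state. Moreover,*

$$g_{\rm relax}=\varepsilon\sum_z\mu_0(z)\log\mathbb E^C_{0,z}e^{-N_0},\tag{5}$$

$$\frac{\pi^F_t(a\mid z)}{\pi^C_t(a\mid z)}=\frac{\mathbb E^C_{t,z,a}e^{-N_t}}{\mathbb E^C_{t,z}e^{-N_t}}\qquad\text{for all }t<T,\ z,\ a,\tag{6}$$

$$g_{\rm exec}=\varepsilon\sum_{t,z}d^E_t(z)\,\mathrm{KL}\big(\pi^F_t(\cdot\mid z)\,\|\,\pi^C_t(\cdot\mid z)\big).\tag{7}$$

### 3.1 One exponential moment gives all three orders

The coefficients involve the expected cost under the reference policy and its accumulated transition variance. Set $U_T=h$, $B_T=0$, and

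$$U_t=\mathbb E_{\pi_{0,t}}[c_t+P_tU_{t+1}],\qquad M_t=\mathrm{Var}_{P_t}(U_{t+1})+P_tB_{t+1},\qquad B_t=\mathbb E_{\pi_{0,t}}M_t.\tag{8}$$

Here $U_t$ and $B_t$ are functions of $z$, while $M_t$ is a function of $(z,a)$.

**Theorem 2 (Weak-tilt separation; Anonymous, 2027, Theorem 6).** *With the model and $\varepsilon$ fixed, as $\lambda\to0$,*

$$g_{\rm relax}=\frac{\lambda^2}{2\varepsilon}\,\mathbb E_{\mu_0}B_0+O(\lambda^3),\tag{9}$$

$$g_{\rm exec}=\frac{\lambda^4}{8\varepsilon^3}\sum_{t,z}d^0_t(z)\,\mathrm{Var}_{\pi_{0,t}(\cdot\mid z)}[M_t(z,A)]+O(\lambda^5),\tag{10}$$

*and, uniformly in $t<T$, $z$ and admissible $a$,*

$$\pi^C_t(a\mid z)-\pi^F_t(a\mid z)=-\frac{\lambda^2}{2\varepsilon^2}\,\pi_{0,t}(a\mid z)\,[M_t(z,a)-B_t(z)]+O(\lambda^3).\tag{11}$$

*The coefficients in (9) and (10) are nonnegative, and each can be zero. When the one in (10) is zero, $g_{\rm exec}=O(\lambda^6)$.*

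**Why one expansion suffices.** Since $N_t$ is centered and of size $\lambda$,

$$\mathbb E^Ce^{-N_t}=1+\tfrac12\,\mathbb E^CN_t^2+O(\lambda^3).$$

Martingale increments are orthogonal, so the second moment is a sum of transition variances. To leading order that sum is $(\lambda/\varepsilon)^2M_t$ if the first action is fixed, and $(\lambda/\varepsilon)^2B_t$ otherwise. Equations (5) and (6) then give (9) and (11). Finally, (7) is quadratic in the policy discrepancy, which turns order two into order four and order three into order six.

## 4 Earlier Work, Scope, and Conclusion

**What is borrowed.** Theorem 2 and its coefficients are due to Anonymous (2027), whose proof is the only earlier one we know. We share its first step, the linearization of $V$. That paper also records the unrolled form of $B_t$, as an interpretation after its proof.

The pathwise identity behind Lemma 1 is known. Xiong et al. (2024, Section 2.2) derive it for terminal rewards in preference learning, where the martingale is a bias term that disappears under deterministic transitions. Pan and Schölkopf (2024) give the unregularized decomposition of a return into skill and luck. A martingale of the same form is the ideal penalty in information-relaxation duality (Rogers, 2007; Brown et al., 2010). Formula (7) is the familiar expression of regularized suboptimality as a divergence; see O'Donoghue (2022). Vadori et al. (2020) expand the entropic risk of a reward-innovation martingale in terms of its quadratic variation.

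Related fourth-order losses occur in nominal model predictive control (Messerer et al., 2024) and in static tilting by surrogate rewards (Sargood et al., 2026, Appendix G.2).

**What is added.** We read the pathwise identity as a density of $q^F$ with respect to $q^C$, and derive the separation theorem from the resulting ratio (6). This removes the auxiliary control problem, the second-order backward induction, the interpolated policies and Hoeffding's lemma from the argument (Table 1).

**Scope.** The hypotheses and conclusions are those of the original theorem. In particular, the remainder constants depend on the model, horizon and temperature. We do not treat that paper's results on learned dynamics.

**Conclusion.** Relative to the optimal controlled law, the Gibbs law reweights only transition luck. Luck has mean zero after every action, so it affects the policy first through its variance, and the objective through the square of that effect.

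## A Proofs

Replacing $(\lambda,\varepsilon)$ by $(\lambda/\varepsilon,1)$ divides $\mathcal F$, $V$ and both gaps by $\varepsilon$. It leaves the policies and $N_t$ unchanged. We therefore take $\varepsilon=1$ in all appendices.

### A.1 Proof of Lemma 1

*Proof.* Write $q^C$ for the physical law of the policy (2); its optimality is shown below. Sum $\log(\pi^C_k/\pi_{0,k})=V_k-\lambda c_k-P_kV_{k+1}$ along a path and use $V_T=\lambda h$:

$$\lambda\ell_t+\sum_{k=t}^{T-1}\log\frac{\pi^C_k(A_k\mid Z_k)}{\pi_{0,k}(A_k\mid Z_k)}=V_t(Z_t)+N_t.\tag{12}$$

The sum on the left is the log-likelihood ratio of the controlled and reference processes started at time $t$. Thus, for every function $f$ of the remaining path,

$$\mathbb E^0_{t,z}\big[f\,e^{-\lambda\ell_t}\big]=e^{-V_t(z)}\,\mathbb E^C_{t,z}\big[f\,e^{-N_t}\big].$$

Applying this to the numerator and denominator of (3) gives (6).

Next, average (12) at $t=0$ under any $q\ll p_0$ with initial law $\mu_0$, and add $\mathrm{KL}(q\|q^C)$ to both sides:

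$$\mathcal F(q)=\mathbb E_{\mu_0}V_0+\mathbb E_qN_0+\mathrm{KL}(q\|q^C).\tag{13}$$

For physical $q$ the middle term vanishes. So $q^C$ is the unique controlled optimum, its value is $\mathbb E_{\mu_0}V_0$, and $g_{\rm exec}=\mathrm{KL}(q^E\|q^C)$. This is (7), because $q^E/q^C=\prod_t\pi^F_t/\pi^C_t$.

Finally, put $m(z)=\mathbb E^C_{0,z}e^{-N_0}$ and $q^*=q^Ce^{-N_0}/m(Z_0)$. This is a path law with initial law $\mu_0$, and (13) becomes

$$\mathcal F(q)=\mathcal F(q^C)-\mathbb E_{\mu_0}\log m+\mathrm{KL}(q\|q^*).$$

Hence $q^F=q^*$, and (5) holds. Given the history through $Z_t=z$, both $m(Z_0)$ and $N_0-N_t$ are fixed. The action conditional of $q^*$ is therefore proportional to $\pi^C_t(a\mid z)\,\mathbb E^C_{t,z,a}e^{-N_t}$. By (6), it is the policy (3). ∎

### A.2 Proof of Theorem 2

There are finitely many times, states, actions and paths, so all remainders are uniform over them.

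*Proof.* **Step 1: linearize.** By (2), $V_t$ is smooth in $\lambda$ and vanishes at $\lambda=0$. Its derivative there satisfies $V_T'=h$ and $V_t'=\mathbb E_{\pi_{0,t}}[c_t+P_tV_{t+1}']$, which is the recursion for $U_t$. Hence

$$N_t=\lambda L_t+O(\lambda^2),\qquad L_t=\sum_{k=t}^{T-1}\big[U_{k+1}(Z_{k+1})-P_kU_{k+1}(Z_k,A_k)\big].$$

By (2) and (3), both $\pi^C$ and $\pi^F$ equal $\pi_0\,(1+O(\lambda))$. Running either policy under $P$ therefore changes each reference path probability by a factor $1+O(\lambda)$.

**Step 2: expand the exponential.** The summands of $L_t$ are martingale differences, so

$$\mathbb E^0_{t,z,a}L_t^2=\mathbb E^0_{t,z,a}\sum_{k=t}^{T-1}\mathrm{Var}_{P_k(\cdot\mid Z_k,A_k)}(U_{k+1})=M_t(z,a),$$

where the last equality is (8) unrolled. Since $\mathbb E^C_{t,z,a}N_t=0$ exactly, Step 1 gives

$$\mathbb E^C_{t,z,a}e^{-N_t}=1+\tfrac12\,\mathbb E^C_{t,z,a}N_t^2+O(\lambda^3)=1+\tfrac12\lambda^2M_t(z,a)+O(\lambda^3).\tag{14}$$

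Averaging over $a\sim\pi^C_t(\cdot\mid z)$ gives $\mathbb E^C_{t,z}e^{-N_t}=1+\tfrac12\lambda^2B_t(z)+O(\lambda^3)$. Now (5) yields (9), and (6) yields

$$r_t:=\frac{\pi^F_t}{\pi^C_t}-1=\tfrac12\lambda^2(M_t-B_t)+O(\lambda^3).\tag{15}$$

Multiplying by $-\pi^C_t=-\pi_{0,t}+O(\lambda)$ proves (11).

**Step 3: square the ratio.** At each state $\sum_a\pi^C_tr_t=0$, so (7) can be written

$$g_{\rm exec}=\sum_{t,z,a}d^E_t\,\pi^C_t\,\big[(1+r_t)\log(1+r_t)-r_t\big].$$

The bracket equals $r_t^2\,(\tfrac12+O(r_t))$. By Step 1, $d^E_t\pi^C_t=d^0_t\pi_{0,t}\,(1+O(\lambda))$. All terms are nonnegative, so the relative errors can be taken outside the sum:

$$g_{\rm exec}=\big(\tfrac12+O(\lambda)\big)\sum_{t,z,a}d^0_t(z)\,\pi_{0,t}(a\mid z)\,r_t(z,a)^2.\tag{16}$$

Inserting (15) proves (10), because $B_t$ is the $\pi_{0,t}$-mean of $M_t$. If the coefficient in (10) is zero, then $M_t=B_t$ in every term of (16) with positive weight. In those terms $r_t=O(\lambda^3)$, so $g_{\rm exec}=O(\lambda^6)$.

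Both coefficients are nonnegative combinations of variances. Both vanish, for example, when $P$ is deterministic. ∎

## B The Sharp Examples

Formula (16) also recovers the two examples of Anonymous (2027, Appendix C.3). Take one decision with a uniform prior on two actions, no stage cost, and a Bernoulli$(\theta_a)$ terminal cost after action $a$. Then $N_0=\lambda(h(Z_1)-\theta_{A_0})$, and

$$\mathbb E^C_{0,z,a}e^{-N_0}=1+\frac{\lambda^2}{2}\theta_a(1-\theta_a)-\frac{\lambda^3}{6}\theta_a(1-\theta_a)(1-2\theta_a)+O(\lambda^4).$$

For $\theta=(1/4,1/2)$, equation (6) gives $r_0=\mp\lambda^2/64+O(\lambda^3)$, so $g_{\rm exec}=\lambda^4/8192+O(\lambda^5)$. For $\theta=(1/4,3/4)$ the variances agree and $r_0=\mp\lambda^3/64+O(\lambda^4)$, so $g_{\rm exec}=\lambda^6/8192+O(\lambda^7)$. Both orders are therefore attained.

## C Relationship to the Original Proof

Table 1 includes the supporting results that each proof uses. Numbers in the middle column refer to Anonymous (2027). Those results have content beyond the separation theorem, and we compare only their role in proving it.

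**Table 1: What each argument needs.**

| Task | Original proof | This proof |
|---|---|---|
| Identify the optima and gaps | Two variational identities and a gap decomposition (Theorem 9, Lemma 10, Theorem 1) | Average (12) |
| Compare the policies | Free recursion, local optimism $\Gamma$, and an auxiliary Bellman recursion for $\Delta,D$ (Theorem 2) | Exponentiate (12) |
| Linearize | Both value recursions | Only $V$ |
| Find $M$ and $B$ | Expand $\Gamma$, then induct backward on $\Delta,D$ (Appendix C.3) | One martingale second moment, (14) |
| Fourth-order term | Integrate a variance along interpolated policies (Corollary 3, Theorem 5) | Insert (15) in (16) |
| Sixth-order bound | A separate range bound from Hoeffding's lemma (Corollary 4) | The same substitution |
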